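# Reinforced Jump Processes on a Continuous State Space.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a Blackwell-MacQueen urn for Markov chains. A particle on a compact metric space jumps from $x$ to $dy$ at rate $w(x,y)(\nu+\ell_t)(dy)$, where $\nu$ is a finite diffuse measure and $\ell_t$ is its own occupation measure. For every continuous, symmetric, positive kernel $w$, we show that this process is a time-changed mixture of reversible Markov chains. The prior is explicit: it comes from a $1/2$-stable random measure reweighted by a Fredholm determinant.

We then approximate unbounded kernels from below, with starting law proportional to $\nu$. If the rows of $w$ are bounded in $L^q(\nu)$ for some $q>1/2$, the processes converge to a time-changed mixture of Markov chains on a random countable set. If the rows of $\sqrt w$ are not integrable, the limit random distribution is diffuse. For $w=|x-y|^{-\rho}$ on $[0,1]^d$ the threshold is $\rho=2d$. This gives a linearly reinforced $\alpha$-stable process on the cube for every $\alpha\in(0,2)$ and $d\ge2$. It lives on a countable dense set, and all its states are instantaneous.

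*Key words:* Reinforced processes, mixtures of Markov chains, species sampling, stable random measures, vertex-reinforced jump process

## 1 Introduction.

The urn of Blackwell and MacQueen (1973) draws each observation from a base measure plus the past observations. This linear rule produces a mixture of iid laws, with an explicit prior carried by discrete distributions. It is natural to ask for a rule that does the same for Markov chains on a continuous space.

Muliere *et al.* (2000) treated countable spaces by placing a Pólya urn at each state. Spanò and Muliere (preprint) passed to a continuous space by cutting it into countably many "islands", each with its own urn of the type of Pitman (1996). Their particle forgets its exact position inside an island when it leaves, and different urns share no information. They close by asking for a construction with dependent urns, and for one in continuous time.

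In this paper we study a particle for which:

(i) there are no islands, and the attraction between two exact locations is given by a symmetric kernel $w$;

(ii) each visited location is reinforced by the time spent there, whatever the point of departure;

(iii) new locations are supplied by a diffuse measure $\nu$.

Our first result, Theorem 5, concerns continuous positive kernels on a compact space. The successive locations form a mixture of Markov chains with transition kernel proportional to $w(x,y)F(dy)$, and we give the law of the discrete random distribution $F$. A constant kernel gives a Pitman urn of index $1/2$.

Our second result concerns kernels such as $|x-y|^{-\rho}$ on $[0,1]^d$. When $\rho\ge d$ the total jump rate is infinite, and the rule no longer defines a process directly. We prove that approximations from below, started uniformly, still converge for all $\rho<2d$, and that the limit is again a time-changed mixture of countable Markov chains. For $\rho\ge2d$ the limit of $F$ has no atoms. Theorems 8 and 9 give these results for general kernels, in terms of integrability of powers of $w$.

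On a finite set, rule (ii) defines the vertex-reinforced jump process, which Sabot and Tarrès (2015) represented as a mixture. We rely on the associated integral of Sabot *et al.* (2017) and Letac and Wesołowski (2020), and on the monotonicity discovered by Poudevigne-Auboiron (2024). Lupu *et al.* (2020) obtained a continuum limit for nearest-neighbour jumps on the line; there the particle moves continuously and has an occupation density. The exponent $2d$ also appears, at large distances, in the transience theorem of Disertori *et al.* (2023). In Bayesian nonparametrics, Bacallado *et al.* (2013) give a reinforced scheme for reversible chains on a general space, in which locations are labels with no geometry. We know of no earlier construction of the processes of Theorems 5 and 9.

Section 2 recalls the finite case. Section 3 defines the process and the prior, and Section 4 proves the representation. Section 5 relates the process to Pitman's urns and to island models. Section 6 deals with unbounded kernels, Section 7 with stable processes, and Section 8 lists what remains open.

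## 2 Vertex-reinforced jump processes.

Let $V$ be a finite set, $W$ a symmetric matrix with nonnegative entries, and $\theta_i>0$ for $i\in V$. The vertex-reinforced jump process (VRJP), proposed by Werner and first studied by Davis and Volkov (2002), jumps from $i$ to $j$ at rate $W_{ij}(\theta_j+\text{time spent at }j)$.

Throughout the paper $\xi$ is a standard normal variable and
$$\mu(dt)=(2\pi t^3)^{-1/2}dt,\qquad t>0.$$
For $t\in(0,\infty)^V$ put $H=\operatorname{diag}(1/t_i)-W$. Where $H$ is positive definite,
$$\frac{\prod_i\mu(dt_i)}{\sqrt{\det(I-\operatorname{diag}(t)W)}}=\frac{1}{\sqrt{\det H}}\prod_i\frac{dH_{ii}}{\sqrt{2\pi}}.\tag{1}$$
With this change of variables, Theorem 2.2 of Letac and Wesołowski (2020) reads as follows. The case $b=0$ is Theorem 1 of Sabot *et al.* (2017).

**Proposition 1** *For $a\in(0,\infty)^V$ and $b\in[0,\infty)^V$,*
$$\int_{H>0}\exp\Big\{-\sum_i\frac{a_i^2}{2t_i}-\frac{\langle b,H^{-1}b\rangle}{2}\Big\}\frac{\prod_i\mu(dt_i)}{\sqrt{\det(I-\operatorname{diag}(t)W)}}=\frac{e^{-\langle a,Wa\rangle/2-\langle a,b\rangle}}{\prod_i a_i}.\tag{2}$$

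**Remark 1.** If all $b_i>0$, inserting the factor $(H^{-1}b)_j$ in the integral multiplies its value by $a_j$. This follows by differentiating in $b_j$. Dominated convergence applies because $H^{-1}$ has nonnegative entries, so that $b_j(H^{-1}b)_j\le\langle b,H^{-1}b\rangle$.

## 3 Reinforced jump processes on a continuous state space.

Let $S$ be a compact metric space and $\nu$ a diffuse measure on $S$ of total mass $\theta\in(0,\infty)$. A *step kernel* is a symmetric function $S\times S\to(0,\infty)$ that is constant on the products $A_i\times A_j$ of a finite Borel partition. A kernel is *regular* if it is a uniform limit of step kernels and has a positive infimum. Every continuous symmetric $w:S\times S\to(0,\infty)$ is regular. We write
$$w_x=w(x,\cdot),\qquad[\alpha,\beta]=\iint w\,d\alpha\,d\beta .$$

**Definition 2** *Let $w$ be regular. The reinforced jump process $RJP(\nu,w)$ is the process $Y$ which, given its past up to time $t$, jumps to $dy$ at rate*
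$$w(Y_t,y)\,(\nu+\ell_t)(dy),\qquad\text{where }\ \ell_t=\int_0^t\delta_{Y_r}\,dr .$$

Jumps from a point to itself are recorded. The total rate is at most $(\theta+t)\sup w$, so there is no explosion.

### 3.1 The prior.

Let $\mathbf P$ be the law of the $1/2$-stable random measure $T=\sum_y t_y\delta_y$, whose points $(y,t_y)$ form a Poisson process of intensity $\nu\otimes\mu$. If $\nu(A)>0$, then $T(A)$ has law $\nu(A)e^{-\nu(A)^2/2t}\mu(dt)$.

Let $W_T$ be the integral operator with kernel $w$ on $L^2(T)$. It is Hilbert-Schmidt, with eigenvalues $\lambda_j$, and the largest is $\lambda_1=\|W_T\|$. Define
$$\Delta(T)=e^{-\int w(y,y)T(dy)}\prod_j(1-\lambda_j)e^{\lambda_j},\qquad D(T)=\frac{\mathbf 1\{\lambda_1<1\}}{\sqrt{\Delta(T)}} .$$
The infinite product is continuous in Hilbert-Schmidt norm (Simon (2005), Chapter 9). Hence $\Delta(T)$ is the Fredholm determinant of $I-W_T$, that is, the limit of its finite principal minors. Put
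$$Q_w(dT)=e^{[\nu,\nu]/2}\,D(T)\,\mathbf P(dT).\tag{3}$$

When $\lambda_1<1$, define for atoms $y,z$ of $T$
$$R(y,z)=\sum t_{z_0}w(z_0,z_1)t_{z_1}\cdots w(z_{l-1},z_l)t_{z_l}.$$
The sum is over all walks $y=z_0,\dots,z_l=z$ on the atoms, with $l\ge0$. For bounded functions $a,b$ we write $(Rb)(y)=\sum_zR(y,z)b(z)$, so that
$$\langle a,Rb\rangle:=\sum_y a(y)(Rb)(y)=\int a\,(I-W_T)^{-1}b\,dT .$$

A given starting point $x$ is almost surely not an atom of $T$. We set
$$G^x=\delta_x+\sum_y(Rw_x)(y)\,\delta_y,\qquad F^x=G^x/G^x(S),\tag{4}$$
and write $g_y=G^x\{y\}$, $p_y=F^x\{y\}$. Splitting walks at their first step gives
$$g_y=t_y\int w_y\,dG^x\qquad(y\ne x).\tag{5}$$

### 3.2 Adding atoms, and the total mass of the prior.

Put $\check b(y)=b(y)+\langle w_y,Rb\rangle$ and $\check w(y,z)=w(y,z)+\langle w_y,Rw_z\rangle$.

**Lemma 3** *Let $B$ be a finite set containing no atom of $T$, and let $T^+=T+\sum_{y\in B}t_y\delta_y$. Then $\|W_{T^+}\|<1$ if and only if $\|W_T\|<1$ and $H=\operatorname{diag}(1/t_y)-\check w|_{B\times B}$ is positive definite. In this case*
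$$\Delta(T^+)=\Delta(T)\det\big(I-\operatorname{diag}(t)\,\check w|_{B\times B}\big),\qquad\langle a,R^+b\rangle=\langle a,Rb\rangle+\langle\check a,H^{-1}\check b\rangle .$$
*In particular $(R^+b)(y)=(H^{-1}\check b)(y)$ for $y\in B$.*

**Proof.** These are the Schur complement formulas for $I-W_{T^+}$ relative to its block $I-W_T$. For the determinant, apply the finite formula to principal minors and pass to the limit. ■

**Proposition 4** *Let $w$ be regular. Then $Q_w$ is a probability measure. Under $Q_w$, for every bounded measurable $b\ge0$,*
$$E\,e^{-\langle b,Rb\rangle/2}=e^{-\nu(b)},\qquad\text{and hence}\qquad\langle b,Rb\rangle\overset{d}{=}\nu(b)^2/\xi^2 .\tag{6}$$
*If regular kernels $w_n$ converge uniformly to $w$, then $Q_{w_n}\to Q_w$ in total variation, and $F^x_n(A)\to F^x(A)$ for all $x$ and $A$, for $Q_w$-almost every $T$.*

**Proof.** We must show that
$$\int D\,e^{-\langle b,Rb\rangle/2}\,d\mathbf P=e^{-[\nu,\nu]/2-\nu(b)}.\tag{7}$$
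Suppose that $w$ and $b$ are step functions on a partition $(A_i)$. The integrand then depends only on the independent variables $t_i=T(A_i)$. After discarding null cells, (7) is (2) with $a_i=\nu(A_i)$.

In general, take step functions $w_n\to w$ and $b_n\to b$ uniformly, with $b_n\ge0$ and $\sup(w_n/w)<1$. On the event $\{\lambda_1=1\}$ we have $D_n\to\infty$, so this event is null by Fatou's lemma. Off this event the integrands converge. It remains to prove that $(D_n)$ is uniformly integrable.

Consider a kernel with values in $[m,M]$, where $m>0$, and suppose $\lambda_1<1$. Testing on constants gives $T(S)\le1/m$, hence $\sum\lambda_j^2\le M^2/m^2$. The kernel $w-m$ is a rank-one perturbation of $w$, and $0\le w-m\le(1-m/M)w$. By interlacing, $-1\le\lambda_j\le1-m/M$ for $j\ge2$. Thus $D^2\le C/(1-\lambda_1)$, with $C$ depending only on $m$ and $M$.

Let $\phi\ge0$ be the normalized top eigenfunction. Then $\lambda_1\le M\,T(\phi)^2$ and $\langle1,R1\rangle\ge T(\phi)^2/(1-\lambda_1)$. Therefore
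$$D^2\le C\,(1+M\langle1,R1\rangle).$$
By the step case, the law of $\langle1,R_n1\rangle$ under $Q_{w_n}$ does not depend on $n$. So $\sup_nQ_{w_n}(D_n>N)\to0$ as $N\to\infty$. This is uniform integrability under $\mathbf P$, and (7) follows.

For the last statement, $D_n\to D$ almost surely and Scheffé's lemma applies. The convergence of $F_n^x$ follows from the norm continuity of $(I-W_T)^{-1}$. ■

## 4 A representation as a mixture of Markov chains.

Let $F=\sum p_y\delta_y$ be a discrete probability measure. Let $X$ be a measurable path on its atoms, and let $\tau_u(y)$ be the time that $X$ spends at $y$ before time $u$. Define the clock
$$C_u=\sum_y\sqrt{2p_y\tau_u(y)}.\tag{8}$$
By the Cauchy-Schwarz inequality, for every set $A$,
$$\sum_{y\in A}\sqrt{2p_y\tau_u(y)}\le\sqrt{2uF(A)}.\tag{9}$$
So $C$ is finite, continuous and strictly increasing. Its $y$-th term is absolutely continuous and grows only while $X=y$. Hence the path $X\circ C^{-1}$ has spent time $\sqrt{2p_y\tau_u(y)}$ at $y$ by time $C_u$.

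**Theorem 5** *Let $w$ be regular and $x\in S$. Draw $T$ from $Q_w$ and put $F=F^x$. Given $T$, let $X$ be the Markov chain started at $x$ that jumps from $y$ to $dz$ at rate $w(y,z)F(dz)$. Then $Y=X\circ C^{-1}$ is an $RJP(\nu,w)$ started at $x$, and $\ell_t/t\to F$ almost surely in total variation.*

*In particular, given $F$, the successive locations of $Y$ form a Markov chain with transition kernel $w(y,z)F(dz)/F(w_y)$.*

**Proof.** As in the finite case (Sabot *et al.* (2017), Section 6), we compare path densities. We run both processes with the clock $\sigma=\frac12\sum_y\ell_t\{y\}^2$. The original time can be recovered from the resulting path.

Fix a value of $\sigma$ and a path $x=x_0,x_1,\dots,x_n$ with given jump times. Let $B$ be its set of locations other than $x$. Let $a_y^2/2$ be the $\sigma$-time spent at $y$, and put $\ell=\sum a_y\delta_y$. For each pattern of coincidences among the $x_i$, densities are taken with respect to $\nu$ for each point of $B$ and Lebesgue measure for the jump times.

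*The reinforced process.* By the symmetry of $w$, the integrated jump rate is $[\nu,\ell]+\frac12[\ell,\ell]$. A jump from $y$ to $z$ contributes $w(y,z)\ell_t\{z\}/\ell_t\{y\}$ if $z$ has been visited, and $w(y,z)/\ell_t\{y\}$ if $z$ is new. The denominator at each exit from a location cancels the numerator at the next entrance to it. The density is therefore
$$\prod_{i=1}^nw(x_{i-1},x_i)\;\frac{a_{x_n}}{\prod_{y\in B\cup\{x\}}a_y}\;e^{-[\nu,\ell]-[\ell,\ell]/2}.\tag{10}$$

*The mixture.* Given $T$, the new clock multiplies the time that $X$ spends at $y$ by $p_y$. The jump rates become $w(y,z)g_z/g_y$. This chain is recurrent, so it does not explode. By (5), its total rate is $\kappa_y=1/t_y$ at $y\ne x$, and $\kappa_x=w(x,x)+\langle w_x,Rw_x\rangle$. The path has conditional density
$$\prod_iw(x_{i-1},x_i)\;g_{x_n}\exp\Big\{-\frac12\sum_{y\in B\cup\{x\}}\kappa_ya_y^2\Big\}.$$

Sum over the choices of $B$ among the atoms, and integrate against (3). By Mecke's formula (Last and Penrose (2017), Theorem 4.4), this amounts to replacing $T$ by $T^+=T+\sum_Bt_y\delta_y$ and integrating each $(y,t_y)$ against $\nu\otimes\mu$. Lemma 3 factorizes $D(T^+)$ and gives
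$$\kappa_x=\check w(x,x)+\langle\check w_x,H^{-1}\check w_x\rangle,\qquad g_y=(H^{-1}\check w_x)(y)\quad(y\in B).$$
The integral over $(t_y)_{y\in B}$ is thus given by (2) and Remark 1, with $W=\check w|_{B\times B}$ and $b=a_x\check w_x$. Its value is
$$\frac{a_{x_n}}{\prod_{B\cup\{x\}}a_y}\exp\Big\{-\frac12\sum_{y,z\in B\cup\{x\}}a_ya_z\check w(y,z)\Big\}.$$
The double sum equals $[\ell,\ell]+\langle c,Rc\rangle$, where $c=\int w_y\,\ell(dy)$. By (6), integration over $T$ replaces $e^{-\langle c,Rc\rangle/2}$ by $e^{-[\nu,\ell]}$, and we obtain (10).

In particular (10) has total mass one, so the clock $\sigma$ of the reinforced process is unbounded. The two laws therefore coincide.

Finally, $\tau_u(y)/u\to p_y$ by the ergodic theorem. With (9), this gives $C_u\sim\sqrt{2u}$ and $\ell_t/t\to F$ in total variation. ■

**Remark 2.** The proof also gives the posterior after observation up to a fixed $\sigma$. The unvisited atoms of $T$ have law proportional to $e^{-\langle c,Rc\rangle/2}Q_w$. Given these, the weights of the visited atoms have density proportional to the finite-dimensional integrand above.

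## 5 The relation with Pitman's urns and with island models.

From now on $Y_0$ has law $\nu/\theta$ and is independent of $T$. We put $F=F^{Y_0}$ and write $E_w$ for the expectation.

If $w\equiv1$, then $D=(1-T(S))^{-1/2}$ on $\{T(S)<1\}$, and $F=(1-T(S))\delta_{Y_0}+T$. This is the stable measure conditioned to have mass one. The successive locations form a Pitman sequence whose partition is Gibbs of index $1/2$ (Aldous and Pitman (1998), Gnedin and Pitman (2005)). Definition 2 is then the line-breaking scheme of Aldous (1991).

If $w$ is a step kernel with islands $A_i$, the island occupied by $Y$ is a VRJP with $\theta_i=\nu(A_i)$.

### 5.1 Discovering new locations.

The index $1/2$ persists for every regular kernel.

**Proposition 6** *Let $w$ be regular and let $K_n$ be the number of locations visited in the first $n$ jumps. Almost surely,*
$$\frac{K_n}{\sqrt n}\longrightarrow\frac{\sqrt2\,[\nu,F]}{\sqrt{[F,F]}}.$$

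**Proof.** The number of discoveries has compensator $[\nu,\ell_t]\sim t[\nu,F]$. The number of jumps has compensator $[\nu,\ell_t]+\frac12[\ell_t,\ell_t]\sim\frac12t^2[F,F]$. A counting process with a continuous unbounded compensator is asymptotic to it. ■

### 5.2 Comparing two kernels.

For the finite VRJP, part (ii) below is due to Poudevigne-Auboiron (2024). We give a proof in the form needed here, using his reduction to two vertices.

**Proposition 7** *Let $w\le w'$ be regular kernels.*

*(i) The conditional law of $Y_0$ given $F$ is $F$. In particular $E_wF=\nu/\theta$.*

*(ii) If $\Psi(F)$ is a continuous convex function of the masses that $F$ gives to finitely many sets, then $E_{w'}\Psi(F)\le E_w\Psi(F)$.*

**Proof.** By Proposition 4 we may assume that both kernels are step kernels, on a common partition $(A_i)$ that refines the sets involved. Discard null cells. Put $\theta_i=\nu(A_i)$, $t_i=T(A_i)$ and $H=\operatorname{diag}(1/t_i)-W$. By (1), the diagonal of $H$ has density
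$$\prod_i\frac{\theta_i}{\sqrt{2\pi}}\;\frac{\exp\{-\frac12\sum_{i,j}\theta_iH_{ij}\theta_j\}}{\sqrt{\det H}}\quad\text{on }\{H>0\}.\tag{11}$$
This does not involve the diagonal of $W$. Put $g^i=H^{-1}(i,\cdot)/H^{-1}(i,i)$. If $Y_0\in A_i$, then (4) gives $(F(A_j))_j=g^i/|g^i|$, where $|g|=\sum_jg_j$.

Fix $i\ne j$ and condition on the other diagonal entries of $H$. Let $\hat H$ be the Schur complement of $H$ on $\{i,j\}$. Its off-diagonal entry is $-c$, where $c-W_{ij}\ge0$ does not depend on $W_{ij}$. The density (11) factorizes, and the conditional law of $\hat H$ is (11) on two vertices. Consequently the law of the conditioning variables does not involve $W_{ij}$.

Block inversion gives
$$g^i=U^i+(c/\hat H_{jj})\,U^j,\qquad g^j=U^j+(c/\hat H_{ii})\,U^i,$$
where the nonnegative vectors $U^i,U^j$ are fixed by the conditioning and do not depend on $W_{ij}$. Integrating out $\hat H_{ii}$ shows that $\zeta=c/\hat H_{jj}$ has density
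$$\theta_j\sqrt{c/(2\pi\zeta^3)}\;e^{-c(\theta_j-\theta_i\zeta)^2/2\zeta}.$$
Hence, if $\Phi$ is positively homogeneous of degree one and bounded on the simplex, the conditional mean of $\theta_i\Phi(g^i)$ is
$$\theta_i\theta_j\sqrt{\frac c{2\pi}}\int_0^\infty\Phi\big(\zeta^{-1/2}U^i+\zeta^{1/2}U^j\big)\,e^{-\frac c2(\theta_j\zeta^{-1/2}-\theta_i\zeta^{1/2})^2}\frac{d\zeta}\zeta .$$
This expression is symmetric in $i$ and $j$. So $\Lambda(\Phi):=\theta_iE\Phi(g^i)$ does not depend on $i$.

Also, $\zeta$ has the law of $I_c/c$, where $I$ is an inverse Gaussian subordinator not depending on $c$. Since $I_c/c$ is a reversed martingale, $\Lambda(\Phi)$ is nonincreasing in $W_{ij}$ when $\Phi$ is convex.

Since $g^i_i=1$, for bounded $\Psi$ we have
$$\theta\,E_w[\Psi(F);Y_0\in A_i]=\Lambda\big(g_i\Psi(g/|g|)\big),\qquad\theta\,E_w\Psi(F)=\Lambda\big(|g|\Psi(g/|g|)\big).$$
Applying the second identity to $F(A_i)\Psi(F)$ and comparing with the first proves (i). Part (ii) holds because $|g|\Psi(g/|g|)$ is convex when $\Psi$ is. ■

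## 6 Unbounded kernels.

Now let $w:S\times S\to(0,\infty]$ be continuous and symmetric. An *approximation from below* is a sequence of regular kernels $w_n\le w$ such that $w_n\wedge M\to w\wedge M$ uniformly for every finite $M$. An example is $w_n=w\wedge n$. Any such sequence has a common lower bound $m\in(0,1]$.

Let $Y^n$ be the $RJP(\nu,w_n)$ started from $\nu/\theta$. Let $\ell^n_t$ be its occupation measure and $F^n=\lim_t\ell^n_t/t$. Spaces of measures carry the weak topology, and we write $h(F)=\sum_yF\{y\}^2$.

### 6.1 The limit prior.

**Theorem 8** *$F^n$ converges in law to a random probability measure $F$ whose law depends only on $\nu$ and $w$, and*
$$Eh(F)\le Eh(F^n)\quad\text{for every }n.\tag{12}$$
*If $\nu(\sqrt{w_x})=\infty$ for $\nu$-almost every $x$, then $F$ is almost surely diffuse.*

**Proof.** Let $\Psi$ be as in Proposition 7, and let $e^*$ be the decreasing limit of $E_{w\wedge M}\Psi$ as $M\to\infty$. Each $w_n$ lies below some $w\wedge M$. Therefore, for every $M$,
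$$e^*\le E_{w_n}\Psi\le E_{w_n\wedge M}\Psi\xrightarrow[n\to\infty]{}E_{w\wedge M}\Psi ,$$
where the limit follows from Proposition 4. Thus $E_{w_n}\Psi\to e^*$. By uniform approximation the same holds for $\Psi(F)=e^{-F(f)}$ with $f$ continuous. Since $S$ is compact, this proves convergence in law, to a limit that does not depend on $(w_n)$.

Take a finite partition $(A_j)$ with $\nu$-null boundaries. As $EF=\nu/\theta$, the function $\Psi=\sum_jF(A_j)^2$ is almost surely continuous at $F$. Hence
$$Eh(F)\le E\Psi(F)=e^*\le E\Psi(F^n).$$
Letting the mesh tend to zero gives (12).

For a regular kernel, $R$ is symmetric and nonnegative, so
$$\langle1,Rw_x\rangle=\sum_{y,z}R(y,z)\frac{w_x(y)+w_x(z)}2\ge\langle\sqrt{w_x},R\sqrt{w_x}\rangle .$$
Proposition 7(i), (4) and (6) now give
$$Eh(F^n)=EF^n\{Y_0^n\}\le\frac1\theta\int E\Big[\frac{\xi^2}{\xi^2+\nu(\sqrt{w_{n,x}})^2}\Big]\nu(dx).$$
Under the stated assumption the right side tends to zero. By (12), $h(F)=0$ almost surely. ■

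### 6.2 A representation for the limit process.

We now assume that, for some $q>1/2$,
$$A:=\sup_x\int(1\vee w(x,y))^q\,\nu(dy)<\infty.\tag{13}$$
For a discrete $F=\sum p_y\delta_y$ consider the form
$$\mathcal E(v)=\frac12\sum_{y,z}w(y,z)\,p_yp_z\,(v(y)-v(z))^2,\tag{14}$$
with $\infty\cdot0=0$, on the domain of all $v\in L^2(F)$ for which it is finite. It is closed and Markovian, and it vanishes on constants.

If the domain is dense, the form defines a reversible Markov chain on the atoms of $F$. This chain is stochastically continuous, and we take a measurable version. Its rate of exit from $y$ is
$$\mathcal E(\mathbf 1_{\{y\}})/p_y=\sum_{z\ne y}w(y,z)p_z .$$
The state $y$ is *stable* if this rate is finite, and *instantaneous* otherwise.

**Theorem 9** *Assume (13), and let $F$ be the limit in Theorem 8.*

*(i) Almost surely, $F$ is discrete, has the same support as $\nu$, and satisfies $\sum_yp_y^s<\infty$ for every $s>1/2$. The form (14) is almost surely densely defined.*

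*(ii) Given $F$, let $X$ be the chain defined by (14), with initial law $F$. Let $Y=X\circ C^{-1}$, with $C$ as in (8), and let $\ell_t$ be its occupation measure. Then $(F^n,\ell^n)\to(F,\ell)$ in law, locally uniformly in time. Moreover $\ell_t/t\to F$ almost surely.*

*(iii) If $\nu(w_x)<\infty$ for $\nu$-almost every $x$, then almost surely all states are stable. If $\nu(w_x)=\infty$ for $\nu$-almost every $x$, then almost surely all states are instantaneous.*

The density (3) has no meaning when $[\nu,\nu]=\infty$. We replace it by an expansion over self-avoiding paths, with a bound that does not involve $\sup w$. Fractional moments of such expansions are familiar from localization theory (Aizenman and Molchanov (1993); for the VRJP, Collevecchio and Zeng (2021)). Here the exponent must exceed $1/2$, so that the infinitely many small atoms can be summed.

In the next two lemmas $w$ is any *regular* kernel satisfying (13), with $w\ge m$, and $x$ is the starting point. Fix $s\in(1/2,q\wedge1)$, and $\varepsilon>0$ with $s-\varepsilon>1/2$ and $s+\varepsilon\le q$.

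A *path* is a sequence $\gamma=(y_0,y_1,\dots,y_k)$ with $k\ge1$, where $y_0=x$ and $y_1,\dots,y_k$ are distinct atoms of $T$. Let $r_j$ be the value of $R(y_j,y_j)$ after the atoms $y_{j+1},\dots,y_k$ have been deleted. Put
$$\omega(\gamma)=\prod_{j=1}^kw(y_{j-1},y_j)\,r_j,\qquad\chi(\gamma)=(1\vee r_k^{-1})\prod_{j=1}^k\big(1\vee w(y_{j-1},y_j)\big),$$
$$\Xi=\sum_\gamma\omega(\gamma)^s\chi(\gamma)^\varepsilon .$$

**Lemma 10** *As $N\to\infty$, $Q_w(\Xi>N)\to0$, uniformly in $x$ and in the regular kernels satisfying (13) with a given bound on $A$.*

**Proof.** For $\eta>0$, let $Q^\eta$ have density $\exp\{\eta\theta-\eta^2\langle1,R1\rangle/2\}$ with respect to $Q_w$. By (6) it is a probability measure.

Add one atom $(y,t)$ to $T$, and let $r=R^+(y,y)=(1/t-\check w(y,y))^{-1}$. By Lemma 3,
$$D(T^+)\,\mu(dt)=D(T)\,\mu(dr),\qquad\langle1,R^+1\rangle\ge\langle1,R1\rangle+r .$$
So Mecke's formula gives, for every measurable $\Phi\ge0$,
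$$E^\eta\sum_y\Phi\big(y,R(y,y),T-t_y\delta_y\big)\le\iint E^\eta\Phi(y,r,T)\,e^{-\eta^2r/2}\,\mu(dr)\,\nu(dy).$$
Apply this successively to $y_k,y_{k-1},\dots,y_1$. We obtain
$$E^\eta\,\Xi\le\sum_{k\ge1}(A\,c_\eta)^k,\qquad c_\eta=\int r^s(1\vee r^{-1})^\varepsilon e^{-\eta^2r/2}\mu(dr).$$
Since $s-\varepsilon>1/2$, $c_\eta$ is finite and tends to zero as $\eta\to\infty$. Choose $\eta$ with $Ac_\eta\le1/2$. Then, for every $L$,
$$Q_w(\Xi>N)\le Q_w(\langle1,R1\rangle>L)+e^{\eta^2L/2}/N .$$
By (6), the first term is $\mathbb P(\theta^2/\xi^2>L)$ whatever the kernel. Let $N\to\infty$, then $L\to\infty$. ■

Write $F=F^x$. For $1\le M\le\infty$ define operators on $L^2(F)$ by
$$B_Mf(y)=F(f)+\int(w(y,z)\wedge M)\,(f(y)-f(z))\,F(dz),\qquad\Gamma_M=B_M^{-1}.$$
On functions of mean zero, $B_M$ is $mI$ minus a Markov generator. Hence $0\le\Gamma_M\le1/m$, and $\|\Gamma_Mf\|_\infty\le\|f\|_\infty/m$ when $F(f)=0$.

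**Lemma 11** *The following hold almost surely.*

*(a) $\sum_yp_y^s\le1+\Xi$ and $1/p_x\le1+\Xi^{1/s}$.*

*(b) For each atom $y\ne x$ there is a function $v$ with $0\le v\le1$, $v(x)=0$, $v(y)=1$ and $\mathcal E(v)\le(\Xi/p_y^s)^{1/\varepsilon}$.*

*(c) If $M^\varepsilon\ge2$ and $f$ is bounded, then*
$$0\le\langle f,(\Gamma_M-\Gamma_\infty)f\rangle_{L^2(F)}\le8m^{-1}\|f\|_\infty^2\,(\Xi M^{-\varepsilon})^{1/s}.$$

**Proof.** Give a walk $x=z_0,z_1,\dots,z_l$, with $z_1,\dots,z_l$ atoms of $T$, the weight $\prod_iw(z_{i-1},z_i)t_{z_i}$. The walks ending at $y$ have total weight $g_y$.

Cut such a walk at its first visit to $y$, and repeat the operation on the part preceding that visit. This identifies the walk with a path $\gamma$ ending at $y$, together with a closed walk at each $y_j$, $j\geq1$, that avoids $y_{j+1},\dots,y_k$. The closed walks at $y_j$ have total weight $r_j$. Hence $g_y=\sum_{\gamma:\,y_k=y}\omega(\gamma)$. Since $s<1$,
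$$\sum_{y\ne x}g_y^s\,\big(1\vee R(y,y)^{-1}\big)^\varepsilon\le\Xi.\tag{15}$$
As $p_y\le g_y$ and $g_x=1$, this proves (a).

For bounded $f$, put $u(x)=0$ and $u(z)=(Rf)(z)/g_z$ for $z\ne x$. Then $|u|\le\|f\|_\infty/m$, and (5) gives
$$\sum_{z'}w(z,z')\,g_{z'}\,(u(z)-u(z'))=f(z),\qquad z\ne x.\tag{16}$$
Take $f=\mathbf 1_{\{y\}}$, multiply by $g_zu(z)$ and sum over $z$. We get $G^x(S)^2\mathcal E(u)=R(y,y)$, while $u(y)=R(y,y)/g_y$. So $v=1\wedge(u/u(y))$ satisfies $\mathcal E(v)\le1/R(y,y)$, and (b) follows from (15).

For (c), consider the current
$$J(y,z)=w(y,z)\,g_yg_z\,(u(z)-u(y)).$$
It equals the sum, over all walks from $x$, of the product of three factors: the weight, the value of $f$ at the endpoint, and the number of steps $y\to z$ minus the number of steps $z\to y$. This sum converges absolutely. Reversing the closed walks in the decomposition above preserves the weight and changes the sign of their contribution. So only the steps of $\gamma$ contribute, as in Kirchhoff's description of currents, and
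$$|J(y,z)|\le\|f\|_\infty\sum_{\gamma\text{ using }\{y,z\}}\omega(\gamma).$$
Let $N(\gamma)$ be the number of steps of $\gamma$ with $w>M$. When $M^\varepsilon\ge2$ we have $N(\gamma)^s\le M^{-\varepsilon}\chi(\gamma)^\varepsilon$. Therefore
$$\sum_{\{y,z\}:\,w>M}|J(y,z)|\le\|f\|_\infty\sum_\gamma\omega(\gamma)N(\gamma)\le\|f\|_\infty(\Xi M^{-\varepsilon})^{1/s}.\tag{17}$$

Suppose that $F(f)=0$. Then (16) holds at $x$ too, so $\Gamma_\infty f$ differs from $G^x(S)u$ by a constant. Since $\Gamma_M-\Gamma_\infty=\Gamma_\infty(B_\infty-B_M)\Gamma_M$,
$$\langle f,(\Gamma_M-\Gamma_\infty)f\rangle_{L^2(F)}=\frac1{G^x(S)}\sum_{\{y,z\}}\Big(1-\frac M{w(y,z)}\Big)_+J(y,z)\,\big(\Gamma_Mf(z)-\Gamma_Mf(y)\big).$$
By (17) this is at most $2m^{-1}\|f\|_\infty^2(\Xi M^{-\varepsilon})^{1/s}$. Centering a general $f$ costs a factor of $4$. The lower bound in (c) holds because $B_M\le B_\infty$. ■

We can now prove the theorem.

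**Proof of Theorem 9.** Let $\Xi^n$ correspond to $w_n$ and $Y^n_0$. These variables are tight by Lemma 10. By Proposition 7(i) and Theorem 8, $(F^n,Y_0^n)$ converges in law to a pair $(F,Y_0)$ in which $Y_0$ has conditional law $F$.

*Step 1: the support.* Let $f$ be continuous, with $0\le f\le1$ and $\nu(f)>0$. By (4),
$$F^n(f)\ge m\,F^n\{Y_0^n\}\,\langle f,R_nf\rangle .$$
By (6) and Lemma 11(a), the variables $1/F^n(f)$ are tight. So $F(f)>0$ almost surely. Since $EF=\nu/\theta$, the measures $F$ and $\nu$ have the same support, which is infinite.

*Step 2: convergence of the atoms.* Every subsequence has a further subsequence along which, by Skorokhod's theorem, we may assume that $(F^n,Y^n_0,\Xi^n)$ converges almost surely. The conclusions of Lemma 11 involve only these three variables, so they remain valid.

The function $h$ is bounded and upper semicontinuous. By (12), it follows that $h(F^n)\to h(F)$ in $L^1$. We may assume that this convergence is almost sure too.

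Fix a sample point, and list the atoms $y^n_j$ of $F^n$ by decreasing mass $p^n_j$. Lemma 11(a) gives
$$\sum_{j>k}p^n_j\le(1+\Xi^n)\,k^{s-1}.\tag{18}$$
Consider any further subsequence along which $y^n_j\to y_j$ and $p^n_j\to p_j$ for all $j$, and along which the index of $Y_0^n$ is constant. Such subsequences can always be extracted, by compactness and Lemma 11(a).

By (18), $F=\sum p_j\delta_{y_j}$ and $h(F^n)\to\sum p_j^2$. All $p_j$ are positive by Step 1. The equality $h(F)=\sum p_j^2$ then forces the $y_j$ to be distinct. Fatou's lemma gives $\sum p_j^s<\infty$, and $s$ can be taken arbitrarily close to $1/2$.

The limits found below depend only on $(F,Y_0)$. It is therefore enough to argue along these subsequences.

*Step 3: the form is densely defined.* Let $y\ne Y_0$ be an atom. Take a pointwise subsequential limit of the functions in Lemma 11(b). By Fatou's lemma we obtain $v_y$ with values in $[0,1]$, finite energy, $v_y(Y_0)=0$ and $v_y(y)=1$.

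Finite products of the functions $1-v_y$ have finite energy, and they decrease to $\mathbf 1_{\{Y_0\}}$. So this indicator is almost surely in the closure of the domain. Since $Y_0$ has conditional law $F$, the same is true of the indicator of every atom. This completes the proof of (i).

*Step 4: convergence of the chains.* Identify $L^2(F^n)$ and $L^2(F)$ with $\ell^2(\mathbb N)$, through the normalized indicators $e_j$ of the atoms. Let $B^n_M,\Gamma^n_M$ be the operators for $(w_n,F^n)$, and $B_M,\Gamma_M$ those for $(w,F)$. Here $B_\infty$ is defined by the form $F(v)^2+\mathcal E(v)$.

For finite $M$, the matrix $B^n_M$ is the sum of two terms. The first is diagonal, bounded by $M$, and converges entrywise. The second has entries $\big(1-w_n(y^n_i,y^n_j)\wedge M\big)\sqrt{p^n_ip^n_j}$ and converges in Hilbert-Schmidt norm, by (18). So $B_M^n\to B_M$ strongly, and hence $\Gamma^n_M\to\Gamma_M$ strongly.

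When closed nonnegative forms increase to a densely defined form, their operators converge in the strong resolvent sense (Simon (1978)). Thus $\Gamma_M\to\Gamma_\infty$ strongly. Finally, Lemma 11(c) gives
$$\|(\Gamma^n_M-\Gamma^n_\infty)e_j\|^2\le\frac1m\langle e_j,(\Gamma^n_M-\Gamma^n_\infty)e_j\rangle\le\frac{8\,(\Xi^nM^{-\varepsilon})^{1/s}}{m^2p^n_j},$$
which tends to zero as $M\to\infty$, uniformly in $n$. Together these three facts show that $\Gamma^n_\infty\to\Gamma_\infty$ strongly.

The transition operator of the $n$-th chain at time $u>0$ is $\varphi_u(\Gamma^n_\infty)+(1-e^{-u})\Pi^n$. Here $\Pi^n$ is the projection on constants, and $\varphi_u(\lambda)=e^{-u/\lambda}$ extends continuously to $[0,1/m]$. So the transition probabilities converge, and with them the finite-dimensional laws of the chains of indices.

*Step 5: the time change.* Joint moments of the occupation times $\tau^n_u(y^n_j)$ are integrals of finite-dimensional probabilities, so they converge. Occupation times are $1$-Lipschitz in $u$. They therefore converge jointly in law, locally uniformly in $u$. By (9) and (18), the same holds for the measures
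$$\sum_j\sqrt{2p^n_j\,\tau^n_u(y^n_j)}\;\delta_{y^n_j}$$
and their total masses $C_u^n$.

The limit chain has spectral gap at least $m$, so $\tau_u(y)/u\to p_y$ almost surely. As in Theorem 5, $C_u\sim\sqrt{2u}$ and $\ell_t/t\to F$. The clock $C$ is continuous, strictly increasing and unbounded, so the inverse clocks converge too.

By Theorem 5, the conditional law of $\ell^n$ given $(F^n,Y^n_0)$ thus converges to that of $\ell$ given $(F,Y_0)$. The law of $(F,Y_0)$ does not depend on the subsequence, and (ii) follows.

*Step 6: the exit rates.* Put $x=Y^n_0$ and $a=w_{n,x}\wedge M$. Then
$$\langle a,R_na\rangle\le\sum_{z\ne x}a(z)\frac{F^n\{z\}}{F^n\{x\}}\le\langle w_{n,x},R_nw_{n,x}\rangle .$$
The middle term converges by Step 2. Given $x$, the laws of the outer terms are given by (6). Let $n\to\infty$ and then $M\to\infty$. We find that, as variables in $[0,\infty]$,
$$\sum_{z\ne Y_0}w(Y_0,z)\frac{p_z}{p_{Y_0}}\overset d=\frac{\nu(w_{Y_0})^2}{\xi^2},$$
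with $\xi$ independent of $Y_0$. This proves (iii) for the state $Y_0$. Since $Y_0$ has conditional law $F$, it holds for all states. ■

## 7 Reinforced stable processes.

For power kernels, Theorems 8 and 9 decide exactly when the limit distribution is discrete.

**Corollary 12** *Let $S=[0,1]^d$, let $\nu$ be Lebesgue measure, and let $w(x,y)=c|x-y|^{-\rho}$ with $c,\rho>0$. Take any approximation from below, with a uniform starting point.*

*(i) If $\rho<2d$, the reinforced processes converge in the sense of Theorem 9. The limit is a time-changed mixture of reversible Markov chains on a random countable dense subset of $S$. Almost surely, all states are stable if $\rho<d$, and all are instantaneous if $d\le\rho<2d$.*

*(ii) If $\rho\ge2d$, the limit distribution $F$ is almost surely diffuse.*

**Proof.** If $\rho<2d$, then (13) holds with any $q\in(1/2,d/\rho)$. Also $\nu(w_x)=\infty$ exactly when $\rho\ge d$, and $\nu(\sqrt{w_x})=\infty$ exactly when $\rho\ge2d$. ■

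The exponent $\rho=d+\alpha$, with $0<\alpha<2$, gives the jump kernel of the symmetric $\alpha$-stable process. Case (i) covers every $\alpha$ when $d\ge2$, and $\alpha<1$ when $d=1$. Without reinforcement, the particle spends no time at any single point. With reinforcement, whatever the value of $c$, its occupation measure is purely atomic, although it leaves each state instantly. Chains with only instantaneous states are best known as counterexamples (Blackwell (1958)); here they carry the whole prior.

**Remark 3.** Cut the cube into cells $A_i$ of side $1/n$, and let $w_n$ equal $W_{ij}=\inf_{A_i\times A_j}w$ on $A_i\times A_j$. This is an approximation from below. The cell occupied by $Y^n$ is the VRJP with conductances $W_{ij}$ and initial weights $n^{-d}$. So Corollary 12(i) also gives the fine mesh limit of these long-range lattice processes, in every dimension.

## 8 Conclusions.

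Reinforcement by occupation time extends the Blackwell-MacQueen scheme to reversible Markov chains on a compact space, with no partition into islands. The transition laws from different locations are dependent and share the same atoms. This gives a construction with the dependent urns and the continuous time that Spanò and Muliere asked for. Under (13), the representation by countable chains survives even when the jump rate is infinite.

Several questions remain. For general kernels there is a gap between (13) and the condition $\nu(\sqrt{w_x})=\infty$, although the gap is empty for power kernels. In the diffuse case we have constructed the limit of $F^n$, but not a limit process. Convergence in Theorem 9 is that of occupation measures, and we have not studied the regularity of the paths in $S$. Finally, uniqueness of the limit rests on monotonicity, and is proved only for approximations from below.
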